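# The number of spikes in a noise-induced square-wave burst

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square-wave bursting neuron tuned to tonic spiking bursts irregularly when white noise acts on its slow variable. We determine the law of the number of spikes in one burst for the full nonlinear model with two fast variables and one slow variable. We assume that the noise enters the slow equation only and that the spiking cycles end at a nondegenerate homoclinic bifurcation. The noise coefficient is fixed, and the ratio of time scales $\epsilon$ tends to zero. We prove that the distribution function of the spike count approaches a geometric one, with mean asymptotic to a constant multiple of
$$\epsilon^{-1/2}\,(\log 1/\epsilon)^{1-\kappa}\,e^{U/\epsilon}.$$
The constant, the barrier $U$, and the exponent $\kappa$ are all identified. The exponent is an integral over the homoclinic orbit and can take any real value. Hence stochastic averaging gives the right barrier but, unless $\kappa=1$, the wrong order of magnitude.

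## 1. Introduction

Square-wave bursting is generated by slow-fast systems
$$\dot x=f(x,y),\qquad \dot y=\epsilon g(x,y),\qquad x\in\mathbb R^2,\ y\in\mathbb R,\tag{1.1}$$
whose fast subsystem has a family of stable limit cycles ending in a homoclinic loop [13, 16]. Each turn around a cycle is a spike, and the burst stops when $y$ passes the homoclinic value. If the averaged slow drift has a stable zero before that value, the cell spikes forever. Noise then ends the spiking after a random number $N$ of spikes. We ask for the law of $N$ and its dependence on the vector field.

Hitczenko and Medvedev [4] posed this question. They distinguished noise in the fast equation (type I) from noise in the slow equation (type II), and predicted geometric statistics from the Poincaré map linearized at the spiking orbit. They noted that they had no rigorous justification for the linearization. In [5] they studied exit from a small neighborhood of a limit cycle under nondegenerate noise. They obtained exponential bounds, with unspecified constants, for the linearized map, and a polynomial upper bound on the exit probability per turn for the nonlinear map. A type II burst is not a local event, however. The trajectory has to travel a distance of order one along the family of cycles, into a region where the period diverges.

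The general theory does not settle the question either. Large deviation methods give logarithmic asymptotics for diffusions [3], for random Poincaré maps [1], and for fully coupled averaging [6]. Sharper results are known for elliptic diffusions that cross a saddle point (see [11] and its references) or an unstable periodic orbit [2, 9]. Here the noise is degenerate, the invariant measure is unknown, and the exit takes place at a bifurcation where averaging breaks down.

We solve the type II problem for a nondegenerate homoclinic bifurcation, with a fixed noise coefficient and $\epsilon\to0$. Theorem 2.2 gives the limit law of $N$, its mean up to a factor $1+o(1)$, and the place of exit. The mean contains the factor $(\log1/\epsilon)^{1-\kappa}$, which has two sources.

First, a burst can end only once per spike. On its way out, $y$ advances by order $\epsilon\log(1/\epsilon)$ per spike, while only overshoots of order $\epsilon$ contribute. This gives one power of the logarithm. The effect is akin to the overshoot correction for random walks [15] and to the Mel'nikov–Meshkov factor in the Kramers problem [10].

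Second, the length of an interspike interval is set by the value of $y$ at its beginning. This lag causes a small correction at each spike. The corrections accumulate over all distances from the bifurcation between $\epsilon$ and $1$, and they produce the power $-\kappa$. We know of no earlier prediction of this exponent.

The proof uses exponential changes of measure, perturbed test functions [7], and a stochastic Melnikov integral. Such integrals were applied formally to the termination of bursts by Pedersen and Sørensen [12].

The paper is organized as follows. Section 2 describes the model and states the theorem. In Section 3 we construct the nonlinear Poincaré map near the loop. In Section 4 we compute the probability that its iterates end the burst. Section 5 treats the rest of the family of cycles and completes the proof. A pathwise comparison lemma is proved in the Appendix.

## 2. The model

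### 2.1. The deterministic model

All coefficients are $C^\infty$. We place the bifurcation at $y=0$ and make two assumptions on the fast subsystem $\dot x=f(x,y)$.

**(PO)** For $y\in[y_-,0)$ there is a smooth family of exponentially stable limit cycles $L(y)$, with periods $\mathcal T(y)$.

**(HB)** As $y\uparrow0$, $L(y)$ converges in the Hausdorff metric to a loop $\Gamma$, formed by a saddle $x_s$ and a homoclinic orbit $\gamma(t)$. The eigenvalues $\lambda$ and $-\mu$ of the saddle satisfy $\mu>\lambda>0$. The Melnikov integral $\int_{\mathbb R}\psi\cdot\partial_yf(\gamma,0)\,dt$ is nonzero, where
$$\psi(t)=\mathrm{const}\cdot\exp\Big(-\int_0^t\operatorname{div}_xf(\gamma,0)\Big)f(\gamma(t),0)^\perp .$$

These are the usual conditions for a generic stable homoclinic bifurcation [8, Ch. 6]. We normalize $\psi$ so that the Melnikov integral equals $1$. We denote by $\gamma^-$ the other unstable separatrix of $x_s$. In a square-wave burster it leads to the rest state.

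Write $\oint_yF$ for the time integral of $F$ over one period of $L(y)$. Put $\langle F\rangle=\mathcal T^{-1}\oint_yF$ and $F_0=F(x_s,0)$. The next assumption places (1.1) in the spiking regime.

**(SS)** The function $G=\langle g\rangle$ has exactly one zero $y_c$ in $[y_-,0)$. Moreover, $y_c>y_-$, $G'(y_c)<0$, and $v:=-g_0>0$.

### 2.2. The randomly perturbed model

The type II model of [4] is the Itô equation
$$dx_t=f(x_t,y_t)\,dt,\qquad dy_t=\epsilon\big(g(x_t,y_t)\,dt+\sigma q(x_t,y_t)\,dw_t\big).\tag{2.1}$$
We assume $q>0$, fix $\sigma>0$, and set
$$a=\sigma^2q^2,\qquad p(y)=-\frac{2\langle g\rangle}{\langle a\rangle},\qquad U(y)=\int_{y_c}^yp.\tag{2.2}$$
As $y\uparrow0$, $p(y)$ tends to $p_0=2v/a_0$. We put $p=p_0$ for $y\ge0$. The last assumption says that the family of cycles extends far enough to the left.

**(BH)** $U(y_-)>U(0)$.

Let $\mathcal K$ be the closure of $\bigcup_yL(y)\times\{y\}$. Let $\mathcal O$ be the part of the $\eta$-neighborhood of $\mathcal K$ in which $y>y_-$. Only a bounded region will matter, so we may assume that the coefficients and their derivatives are bounded and that $\inf q>0$.

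**Definition 2.1.** The burst ends at the first exit time $\tau$ from $\mathcal O$. The number of spikes $N$ is the number of complete turns made before $\tau$ around a fixed curve running through the inside of the cylinder $\mathcal K$. The exit is *proper* if $|y_\tau|\le\sqrt\epsilon$ and $\operatorname{dist}(x_\tau,\gamma^-)\le\sqrt\epsilon$.

### 2.3. The main result

Two of the constants in the result come from the loop. With $M(t)=\int_t^\infty\psi\cdot\partial_yf(\gamma,0)$, and with $g$ and $a$ evaluated at $(\gamma(t),0)$, define
$$\kappa=\frac12\int_{\mathbb R}\Big(p_0g+\frac{p_0^2}2a\Big)dt,\qquad
I=\int_{\mathbb R}\Big(p_0(M-1_{t<0})g+\frac{p_0^2}2(M^2-1_{t<0})a\Big)dt.\tag{2.3}$$
Both integrands decay exponentially.

The third constant comes from the cycles. Near $L(y)$ there are smooth phase-amplitude coordinates in which the phase rotates uniformly and the amplitude obeys a stable linear equation. Integrating along orbits in these coordinates shows that
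$$f\cdot\nabla_x\chi=\langle F\rangle-F\tag{2.4}$$
has a solution that is smooth in $(x,y)$ on the basins of the cycles. It is unique up to a function of $y$.

Let $\chi$ solve (2.4) for $F=g+pa/2$, which has zero mean. Define $\varphi=p\chi+b(y)$ by requiring
$$\big\langle(g+pa)\,\partial_y\varphi\big\rangle=0,\qquad b(y_c)=0.\tag{2.5}$$
That is, $b'=\langle(g+pa)\partial_y(p\chi)\rangle/G$. This is smooth, since at $y_c$ the numerator equals $-p'\langle\chi\,f\cdot\nabla_x\chi\rangle=0$. Choose points $x_*(y)\in L(y)$ tending to $\gamma(0)$, and put
$$\Phi=\lim_{y\uparrow0}\big(\varphi(x_*(y),y)+\kappa\log\mathcal T(y)\big).\tag{2.6}$$
Shifting the time origin on $\gamma$ changes $\Phi$ and $I$ by the same amount. Finally, let
$$\Lambda=\lambda^{-1}\log(1/\epsilon).$$

**Theorem 2.2.** *Assume (PO), (HB), (SS), and (BH). Fix $\sigma>0$, a sufficiently small $\eta>0$, and an initial condition with $y_0\in(y_-,0)$ and $x_0$ sufficiently close to $L(y_0)$. Then the limit (2.6) exists and is finite, and the following hold for (2.1) as $\epsilon\to0$.*

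*(i) The mean number of spikes satisfies*
$$\mathbb EN=(1+o(1))\,\frac{2v\,e^{\Phi-I}}{\mathcal T(y_c)}\sqrt{\frac{\pi}{\epsilon\,\langle a\rangle(y_c)\,|G'(y_c)|}}\;\Lambda^{1-\kappa}\,e^{U(0)/\epsilon}.\tag{2.7}$$

*(ii) $\sup_{n\ge0}\big|\mathbb P(N>n)-(1-1/\mathbb EN)^n\big|\to0$.*

*(iii) The exit is proper with probability tending to one.*

**Remark 2.3.** For the averaged diffusion $dY=\epsilon G\,dt+\epsilon\langle a\rangle^{1/2}dw$, the mean exit time from $(y_-,0)$ follows from Laplace's method. Divided by $\mathcal T(y_c)$, it equals (2.7) with $1/p_0$ in place of $ve^{\Phi-I}\Lambda^{1-\kappa}$. Averaging is therefore off by a factor that tends to $0$ or $\infty$ unless $\kappa=1$. Linearizing at $y_c$ in addition replaces $U(0)$ by $p'(y_c)y_c^2/2$, which in general changes the exponential rate.

**Remark 2.4.** For $q\equiv1$ we have $\kappa=v\sigma^{-2}\int(g(\gamma,0)+v)\,dt$. Add to $g$ a bump function supported near $(\gamma(0),0)$. This changes $\kappa$ by any prescribed amount. It preserves the assumptions if the support is thin enough in $y$, because $\oint_yg\to-\infty$ as $y\uparrow0$. Thus every real value of $\kappa$ occurs.

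Below, $\delta>0$ is small and fixed before $\epsilon\to0$. The symbol $o(1)$ refers to $\epsilon\to0$ and is uniform over the initial states considered. In Sections 3 and 4, the constants $C,c>0$ and those in $O(\cdot)$ depend on neither $\epsilon$ nor $\delta$.

We will also use the crude bound
$$\sup_{(x,y)\in\mathcal O}\mathbb E_{x,y}\tau\le e^{C/\epsilon}.\tag{2.8}$$
Indeed, adding a large constant drift to $w$ carries $y$ out of $\mathcal O$ in time $C/\epsilon$. By Girsanov's theorem, such an exit has probability at least $e^{-C/\epsilon}$ from every starting point.

## 3. The Poincaré map

### 3.1. Preliminary transformations

For small $|y|$ there are coordinates $(u,s)$ near the saddle, smooth in $(x,y)$, in which the fast subsystem reads
$$\dot u=u\big(\lambda(y)+us\,b_1\big),\qquad\dot s=s\big(-\mu(y)+us\,b_2\big),\tag{3.1}$$
with smooth $b_i(u,s,y)$. To obtain them, straighten the invariant manifolds, linearize the flow on each, and multiply $u$ by a function of $s$ and $s$ by a function of $u$ [14, Ch. 2]. No nonresonance condition is needed.

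After rescaling, (3.1) holds in the box $|u|,|s|\le2$ and the $b_i$ are small. We arrange that $\gamma(t)=(e^{\lambda t},0)$ for $t\le0$, and that $\gamma$ returns along the positive $s$-axis. We take $\eta$ so small that the point $(u,s,y)=(-1,0,0)$ lies outside $\overline{\mathcal O}$.

Let $\Sigma=\{u=1\}$ and $\Sigma'=\{s=1\}$. The fast flow maps $(1,s)\in\Sigma$ to $(\Pi(s,y),1)\in\Sigma'$. Here $\Pi(0,0)=0$, and $\Pi_y(0,0)\ne0$ by the Melnikov condition. The cycle $L(y)$ meets $\Sigma$ at $x_*(y)=(1,s_*(y))$ and meets $\Sigma'$ at $(\xi(y),1)$. We put $s_*=0$ for $y\ge0$, and
$$d=-y,\qquad\alpha=\min\{1/4,(\mu/\lambda-1)/2\}.$$

**Lemma 3.1.** *We have $\Pi_y(0,0)<0$. As $d\downarrow0$,*
$$\xi\asymp d,\qquad s_*=O(d^{1+\alpha}),\qquad s_*'=O(d^\alpha),\qquad\mathcal T'=\frac1{\lambda d}+O(d^{\alpha-1}).\tag{3.2}$$

*Proof:* Write the solution of (3.1) starting at $(\xi,1)$ as
$$u=\xi e^{\lambda(y)t+X},\qquad s=e^{-\mu(y)t+Y}.\tag{3.3}$$
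Then $\dot X=us\,b_1$ and $\dot Y=us\,b_2$. Inside the box, these right-hand sides and their derivatives in $X,Y,\log\xi,y$ are $O(\xi e^{-ct})$, because $\mu>\lambda$. By Gronwall's inequality, $X$, $Y$ and their derivatives in $t,\log\xi,y$ are $O(\xi)$.

The passage time to $\Sigma$ is therefore $(-\log\xi+O(\xi))/\lambda(y)$. Its derivative in $\log\xi$ is $-1/\lambda(y)+O(\xi)$, and its derivative in $y$ is $O(|\log\xi|)$. The exit value of $s$ is $O(\xi^{1+\alpha})$, with derivatives $O(\xi^\alpha)$ in $\xi$ and $y$.

Differentiating $\xi=\Pi(s_*,y)$ gives $\xi'=\Pi_y(0,0)+O(\xi^\alpha+d)$. Since $\xi>0$ and $\xi\to0$, the claims follow. $\square$

### 3.2. One revolution

By Itô's formula, a solution of (2.1) satisfies (3.1) inside the box, with $y=y_t$ and with additional terms $d\Xi^1$ and $d\Xi^2$. We cut these terms off outside the box and put $\Xi=(y,\Xi^1,\Xi^2)$. The drift and diffusion coefficients of $\Xi$ are $O(\epsilon)$.

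For a trajectory starting on $\Sigma$, let $t'$ be the hitting time of $\Sigma'$, and let $t_1$ be the next hitting time of $\Sigma$. The following lemma is pathwise. It is proved in the Appendix.

**Lemma 3.2.** *Let $d=-y$ and $\rho/d$ be sufficiently small, and let $\mathcal T=\mathcal T(y)$. Suppose that*
$$|y_0-y|+|s_0-s_*(y)|\le\rho,\qquad|\Xi_t-\Xi_0|\le\rho(1+t)\quad\text{for }t\le t_1\wedge(\mathcal T+1).$$
*Then $|t_1-\mathcal T|\le C\rho/d$, and the trajectory stays within $C\rho/d$ of $L(y)\times\{y\}$ until $t_1$. For $0\le t\le t_1-t'$,*
$$u_{t'+t}=\xi(y)e^{\lambda(y)t}\big(1+O(d+\rho/d)\big),\qquad|s_{t'+t}|\le Ce^{-\mu(y)t}+\rho\mathcal T^2.\tag{3.4}$$
*Moreover, for every smooth $F$,*
$$\int_0^{t_1}F(x_t,y_t)\,dt=\oint_yF+F_0\,(t_1-\mathcal T)+O\big(\|F\|_{C^1}\,\rho\,d^{\alpha-1}\big),\tag{3.5}$$
$$s_{t_1}-s_*(y)=\int_{t'}^{t_1}e^{-\mu(y)(t_1-t)}\,d\Xi^2_t+O(\rho\,d^\alpha).\tag{3.6}$$
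*The lemma also applies to solutions of the fast subsystem, for which $\Xi$ is constant.*

Apply (3.5) to the cycle $L(y_0)$ and let $y_0\to y$. This gives the first of the formulas
$$\frac{d}{dy}\oint_yF=F_0\mathcal T'+O(d^{\alpha-1}),\qquad\oint_yF=F_0\mathcal T+F_1+O(d^\alpha).\tag{3.7}$$
The second follows by integration. By (3.3) and dominated convergence, $F_1=\int(F(\gamma,0)-F_0)\,dt$.

Note that $2\kappa=p_0g_1+p_0^2a_1/2=p_0(a_0g_1-g_0a_1)/a_0$. Inserting (3.7) into $p=-2\oint_y g/\oint_y a$, we obtain
$$p=p_0+O(\mathcal T^{-1}),\qquad p'=\frac{2\kappa}{v\lambda\,d\,\mathcal T^2}+O\Big(\frac1{d\,\mathcal T^3}\Big).\tag{3.8}$$

### 3.3. The first return map

To a state $(s,y)$ on $\Sigma$ we attach the numbers
$$z=-y/\epsilon,\qquad m=|s-s_*(y)|/\epsilon,\qquad\zeta=z+\Lambda^{6/5}.$$
Thus $\mathcal T=\Lambda-\lambda^{-1}\log z+O(1)$. A *step* is the piece of trajectory on $[0,t_1]$, and a bar marks values at its end. With $\Xi$ stopped at $t_1\wedge(\mathcal T+1)$, put
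$$Z=1+\frac1\epsilon\sup_{t\le\mathcal T+1}\Big(\frac{|\Xi_t-\Xi_0|}{1+t}+\frac{|\Xi_t-\Xi_{\mathcal T}|}{1+|t-\mathcal T|}\Big).$$
Apply the exponential martingale inequality on the intervals $[0,j]$ and $[\mathcal T-j,\mathcal T+j]$, and sum over $j\ge1$. This gives $\mathbb P(Z>r)\le Ce^{-cr^2}$. The same bound holds after a bounded drift is added to $w$.

**Definition 3.3.** A state is *shallow* if $z<\Lambda^{3/4}$, and *deep* if $y\le-2\delta$. It is *admissible* if it is neither and $m\le K_0\zeta^{3/5}$. A step from an admissible state is *regular* if $Z\le\zeta^{3/5}$ and $|y_t-y_0|\le\epsilon\zeta/10$ for $t\le t_1\wedge(\mathcal T+1)$.

**Lemma 3.4.** *Let $K_0$ be a sufficiently large constant. A step from an admissible state is irregular with probability at most $e^{-c\zeta^{7/6}}$, also after a bounded change of drift. A regular step stays in $\mathcal O$, satisfies Lemma 3.2 with $\rho=\epsilon(m+Z)$, and has*
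$$\bar m\le m/2+CZ\le K_0\bar\zeta^{3/5}.\tag{3.9}$$
*In particular, it ends at an admissible, shallow, or deep state.*

*Proof:* The probability in question is at most $Ce^{-c\zeta^{6/5}}+Ce^{-c\zeta^2/\Lambda}$, and $\Lambda\le\zeta^{5/6}$. On a regular step, $\rho/d\le C\zeta^{3/5}/z=o(1)$, so Lemma 3.2 applies.

Integration by parts bounds the integral in (3.6) by $C\epsilon Z$. By (3.2) and $|\bar y-y|\le\epsilon Z(\mathcal T+2)$, we also have $|s_*(\bar y)-s_*(y)|\le C\epsilon Z$. This proves the first inequality in (3.9) for small $\delta$. The second holds because $\bar\zeta\ge0.9\,\zeta$. $\square$

## 4. The randomly perturbed map

Let $\tau_\delta$ be the first time at which $y_t\le-2\delta$ and $\operatorname{dist}(x_t,L(y_t))\le\epsilon^{1/3}$. As functions of the initial state, define
$$H^+=\mathbb P(\tau<\tau_\delta),\qquad H^-=\mathbb P(\text{a proper exit occurs before }y_t\text{ hits }y_c).$$
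We will bound $H^+$ from above and $H^-$ from below. At an admissible state the strong Markov property gives
$$H^+\le\mathbb E[\bar H^+;\mathrm{reg}]+e^{-c\zeta^{7/6}},\qquad H^-\ge\mathbb E[\bar H^-;\mathrm{reg}].\tag{4.1}$$
By (3.9), $H^+=0$ at a deep state reached by a regular step.

When iterating (4.1), we kill the chain at an irregular step or a deep state, and killed paths contribute zero to expectations. By (2.8), an infinite sequence of regular steps has probability zero. Put
$$\mathcal E(y)=e^{(U(y)-U(0))/\epsilon},\qquad\ell=v\Lambda,\qquad k_\epsilon=\frac{e^I\Lambda^\kappa}{p_0\,\ell}.$$

**Theorem 4.1.** *At admissible states with $|y+\delta|\le\epsilon^{1/3}$,*
$$H^+\le e^{C\mathcal T^{-1/2}+o(1)}\,k_\epsilon\,\mathcal T^{-\kappa}\mathcal E(y),\qquad H^-\ge e^{-C\mathcal T^{-1/2}-o(1)}\,k_\epsilon\,\mathcal T^{-\kappa}\mathcal E(y).$$

The proof works outward from the loop through four auxiliary lemmas.

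### 4.1. The change of measure

During a step that starts at level $y$, let $\tilde{\mathbb P}$ be the measure under which $d\tilde w=dw-p(y)\sigma q\,dt$ is a Wiener differential. The number $p(y)$ is held fixed during the step. By Girsanov's formula, for a nonnegative functional $Y$ of the step,
$$\mathbb E[Y\mathcal E(\bar y);\mathrm{reg}]=\mathcal E(y)\,\tilde{\mathbb E}[Ye^R;\mathrm{reg}],\tag{4.2}$$
where
$$R=\int_0^{t_1}\Big(p(y)g+\frac{p(y)^2}2a\Big)dt+\frac1\epsilon\int_y^{\bar y}\big(p(r)-p(y)\big)\,dr.\tag{4.3}$$
Set $\Delta=z-\bar z$, $B=\int_0^{t_1\wedge(\mathcal T+1)}\sigma q\,d\tilde w$, and $\tilde Z=Z+|B|/\sqrt{\mathcal T}$. Under $\tilde{\mathbb P}$, the variable $\tilde Z$ has a uniform Gaussian tail bound. Let
$$A(z)=-\oint_yg=v\mathcal T+O(1),\qquad V(z)=\oint_ya=a_0\mathcal T+O(1),\qquad\omega=\frac1{z\sqrt{\mathcal T}}.$$

**Lemma 4.2.** *On a regular step,*
$$\Delta=A(z)+B+O\Big(\frac{m+Z}z\Big),\qquad\int_0^{t_1}a\,dt=V(z)+O\Big(\frac{m+Z}z\Big).\tag{4.4}$$
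*If $\bar z<z/10$, then $|R|\le C\tilde Z$. Otherwise*
$$|R|\le C\,\frac{m+Z}{z\mathcal T}+C\,\frac{\Delta^2}{z\mathcal T^2}.\tag{4.5}$$
*If $z\ge\Lambda^2$, then*
$$R=\kappa\log(\bar{\mathcal T}/\mathcal T)+O\big(\omega(m+\tilde Z^3)\big),\qquad
\bar{\mathcal T}^{-1/2}-\mathcal T^{-1/2}=-\frac{v\omega}{2\lambda}\Big(1+O\big(\tilde Z^2/\sqrt{\mathcal T}\big)\Big).\tag{4.6}$$

*Proof:* Since $\oint_y(g+p(y)a)=-\oint_yg$, (4.4) follows from (3.5). In particular, $\Delta=v\mathcal T(1+O(\tilde Z/\sqrt{\mathcal T}))$.

The first integrand in (4.3) has zero integral over $L(y)$. By (3.8), its value at the saddle is $O(1/\mathcal T)$. Hence (3.5) bounds the first term of $R$ by $C(m+Z)/(z\mathcal T)$.

If $\bar z\ge z/10$, then $|p'|\le C/(d\mathcal T^2)$ between $y$ and $\bar y$, which gives (4.5). If $\bar z<z/10$, regularity forces $z\le\Lambda^{6/5}$. Then $|p-p_0|\le C/\Lambda$ between $y$ and $\bar y$, so the second term of $R$ is $O(|\Delta|/\Lambda)=O(\tilde Z)$.

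If $z\ge\Lambda^2$, then $|\Delta|/z\le\min\{1/5,\,C\tilde Z/\mathcal T\}$. By (3.8), the second term of $R$ equals
$$\frac{\Delta^2}{z\mathcal T^2}\Big(\frac\kappa{v\lambda}+O\big(\tilde Z/\mathcal T\big)\Big)=\frac{\kappa v}{\lambda z}+O(\omega\tilde Z^3).$$
By (3.2), $\bar{\mathcal T}-\mathcal T=\frac{v\mathcal T}{\lambda z}(1+O(\tilde Z^2/\sqrt{\mathcal T}))$. These two expansions give (4.6). $\square$

**Lemma 4.3.** *Consider an admissible state. Suppose either that $\theta=\Lambda^{-1/4}$, or that $\theta=\Lambda^{-3/2}$ and $z\ge3\ell/2$. Then*
$$\tilde{\mathbb E}[e^{jR-\theta\Delta};\mathrm{reg}]\le e^{-c\theta\mathcal T},\qquad j=1,2.\tag{4.7}$$
*At all admissible and shallow states,*
$$H^+\le\mathcal E(y)\exp\big(C\Lambda^{3/4}+\Lambda^{-1/4}z\big).\tag{4.8}$$

*Proof:* By (4.4), $\tilde{\mathbb E}[e^{-2\theta\Delta};\mathrm{reg}]\le e^{-\theta v\mathcal T+C\theta^2\mathcal T}$. By the Cauchy–Schwarz inequality, it suffices to show that $\log\tilde{\mathbb E}[e^{4|R|};\mathrm{reg}]\le o(\theta\mathcal T)$.

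Lemma 4.2 bounds this logarithm by a constant, which is enough when $z<3\ell/2$. When $z\ge3\ell/2$, the event $\bar z<z/10$ requires $B\ge\ell/4$ and so has $\tilde{\mathbb P}$-probability at most $\epsilon^c$. The logarithm is then at most $C\big(z^{-1}+\zeta^{3/5}/(z\mathcal T)+\epsilon^c\big)$. For $z\le\epsilon^{-1/2}$ this is $O(1/\Lambda)$, while $\mathcal T\asymp\Lambda$. For larger $z$ it is $O(\epsilon^c)$. This proves (4.7).

Now take $\theta=\Lambda^{-1/4}$ and $h=\mathcal E e^{\theta z}$. At admissible states $h\ge e^{-Cz}$, so (4.2) and (4.7) give $\mathbb E[\bar h;\mathrm{reg}]+e^{-c\zeta^{7/6}}\le h$. At shallow states $h\ge e^{-C\Lambda^{3/4}}$. Iterating (4.1) yields (4.8). $\square$

### 4.2. The last spike

Let $\mathfrak n_V$ be the centered normal density with variance $V$, and let $\mathfrak n=\mathfrak n_{a_0\Lambda}$.

**Lemma 4.4.** *At admissible states with $\ell/4\le z\le3\ell/2$, $H^+$ is at most, and $H^-$ is at least,*
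$$\mathcal E(y)\Big((1+o(1))\,\frac{e^I}{p_0}\,\mathfrak n(z-\ell)+O(\Lambda^{-2})\Big).$$

*Proof:* We work under $\mathbb P$. We restrict to the event that the first step is regular and that $\Xi$ oscillates by at most $\epsilon\Lambda^{3/5}$ on every unit interval in $[0,4\Lambda]$. The complement has probability $O(e^{-c\Lambda^{6/5}})$. It can be ignored because $\mathcal E(y)\ge\epsilon^C$. On this event, $|y_t|\le\epsilon\Lambda^2$ for $t\le4\Lambda$.

*1. The splitting.* Fix a small $\beta>0$ and put $r=\beta\Lambda$. Let $t_*$ be the first time after $t'$ at which $u=\epsilon^\beta$. By (3.4) and $\mu>\lambda$,
$$t_1=t_*+r+o(1),\qquad|x_{t_*}-\gamma(-r)|\le C\epsilon\Lambda^3.$$
Put $\tilde x(t)=x_{t_*+r+t}-\gamma(t)$. For small $\beta$, Gronwall's inequality gives $|\tilde x|\le\epsilon^{3/4}$ on $[-r,r]$.

The function $\psi$ solves the adjoint variational equation along $\gamma$. It satisfies $|\psi(t)|\asymp e^{-\lambda t}$ for $t\ge0$ and $|\psi(t)|\asymp e^{\mu t}$ for $t\le0$. Therefore
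$$\frac d{dt}(\psi\cdot\tilde x)=-\dot M(t)\,y_{t_*+r+t}+O(|\psi|\epsilon^{3/2}).$$
Define the adapted weight $M_t=1$ for $t\le t_*$, and $M_t=M(t-t_*-r)$ afterwards. Integrating over $[-r,r]$, and then by parts, we get
$$\psi(r)\cdot\tilde x(r)=-\epsilon\big(D+O(\epsilon^\beta\Lambda^2)\big),\qquad D:=z-\frac1\epsilon\int_0^{t_*+2r}M_t\,dy_t.$$
The vector $\psi(r)$ is normal to the stable manifold and has length of order $\epsilon^\beta$. Hence, at time $t_*+2r$,
$$u=c_\epsilon\,\epsilon^{1-\beta}\big(D+O(\epsilon^\beta\Lambda^2)\big),\qquad s=O(\epsilon^\beta),\qquad c_\epsilon\asymp1.$$
The factor $c_\epsilon$ is positive. Indeed, for constant $y<0$ the unstable separatrix returns with $u>0$, since $\Pi_y(0,0)<0$.

*2. The sign of $D$ decides the outcome.* Suppose $|D|\ge1/\Lambda$. Until $|u|=1$ we have $s=O(\epsilon^\beta)$, so the brackets in (3.1) equal $\lambda+O(\epsilon^\beta)$ and $-\mu+O(\epsilon^\beta)$. The initial value of $|u|$ is much larger than the noise level $\epsilon\Lambda^{3/5}$. Thus $u$ keeps its sign and reaches $\pm1$ at a time $t_2=2\Lambda+O(\log\Lambda)$. Once $|u|$ is of order one, $|s|\le C\epsilon\Lambda^{3/5}$.

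If $D\le-1/\Lambda$, there is a proper exit. If $D\ge1/\Lambda$, the trajectory reaches $\Sigma$ at an admissible or shallow state. By (4.8), at that state $H^+\le\exp(C\Lambda^{3/4}+\hat p\,y_{t_2}/\epsilon)$, where $\hat p=4p_0/5$.

The trajectory spends all but $o(\Lambda)$ of the time $[0,t_2]$ within $o(1)$ of the saddle. Hence
$$\int_0^{t_2}(\hat pg+\hat p^2a/2)\,dt=-\tfrac8{25}p_0\ell+o(\Lambda).$$
Using the martingale $\exp\big(\hat p\,y_t/\epsilon-\int_0^t(\hat pg+\hat p^2a/2)\big)$, we see that the event $D\ge1/\Lambda$ contributes to $H^+$ at most
$$\exp\big(-\tfrac45p_0z-\tfrac8{25}p_0\ell+o(\Lambda)\big)\le\epsilon^c\,\mathcal E(y).$$
The last inequality uses $z\le3\ell/2$. It remains to evaluate $\mathbb P(D\le\pm1/\Lambda)$.

*3. The Gaussian tail.* Define the deterministic numbers
$$A_*=-A(z)+\int_{\mathbb R}(M-1_{t<0})\,g(\gamma,0)\,dt,\qquad V_*=V(z)+\int_{\mathbb R}(M^2-1_{t<0})\,a(\gamma,0)\,dt.$$
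By (3.5) and part 1, the drift part of $z-D$ is $A_*+o(1)$, and its martingale part has quadratic variation $V_*+o(1)$. Both errors have deterministic bounds.

By the Dambis–Dubins–Schwarz theorem, the martingale part is a Brownian motion evaluated in a deterministic window of length $o(1)$ about $V_*$. The oscillation in this window is independent of the value at its left end, and its exponential moments tend to $1$. Since $(z-A_*)/V_*\asymp1$ and the normal tail is log-concave, these errors change the tail probability by a factor $1+o(1)$. Mills' formula then gives, with $p=p(y)$,
$$\mathbb P(D\le\pm1/\Lambda)\sim\frac{V_*}{z-A_*}\,\mathfrak n_{V_*}(z-A_*)
=\frac{V_*}{z-A_*}\,e^{-pz+pA_*+p^2V_*/2}\,\mathfrak n_{V_*}(z-A_*-pV_*).$$

By (2.2) and (2.3), $pA_*+p^2V_*/2\to I$. By (3.8), $e^{-pz}=\mathcal E(y)\,e^{O(z/\Lambda^2)}$. Up to errors $O(\log\Lambda)$, we have $A_*=-\ell$, $V_*=a_0\Lambda$, and $pV_*=2\ell$.

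If $|z-\ell|\le\sqrt\Lambda\log\Lambda$, the last density is $(1+o(1))\mathfrak n(z-\ell)$, and $V_*/(z-A_*)\to1/p_0$. Otherwise both densities are $O(\Lambda^{-2})$. $\square$

### 4.3. The approach to the loop

**Lemma 4.5.** *At admissible states with $\Lambda^{2.1}/2\le z\le\Lambda^{2.1}$, $H^+$ is at most, and $H^-$ is at least, $(1+o(1))\,\mathcal E(y)\,e^I/(p_0\ell)$.*

*Proof:* Subscripts now count steps. Let $\nu$ be the first $n$ with $z_n\le3\ell/2$. Concatenate the measures $\tilde{\mathbb P}$, and put $W_n=\sum_{i<n}R_i$.

*1. Removing the weight.* Inequality (4.7) with $\theta=\Lambda^{-3/2}$, together with $z_\nu\ge-\Lambda^{6/5}$, gives
$$\tilde{\mathbb E}e^{2W_\nu}\le Ce^{\Lambda^{0.6}},\qquad\sum_n\tilde{\mathbb E}[e^{W_n};n<\nu]\le C\Lambda^{3/2}e^{\Lambda^{0.6}}.\tag{4.9}$$
At every admissible state, $e^{-c\zeta^{7/6}}\le e^{-\Lambda}\mathcal E$. Iterate (4.1) and (4.2). By the second bound in (4.9), irregular steps contribute $o(1/\Lambda)$ to $H^+/\mathcal E$. We are left to estimate $\tilde{\mathbb E}[e^{W_\nu}(H^\pm/\mathcal E)_\nu]$.

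Let $n_1=\lfloor2z_0/\ell\rfloor=O(\Lambda^{1.1})$. Let $\mathcal A$ be the event that all steps before $\nu\wedge n_1$ are regular and have $|B_i|\le\ell/10$. Then $\tilde{\mathbb P}(\mathcal A^c)\le\epsilon^c$. By (4.8), $(H^+/\mathcal E)_\nu\le e^{C\Lambda^{3/4}}$. By (4.9) and the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes $o(1/\Lambda)$ to the upper bound. For the lower bound we discard it.

On $\mathcal A$, every $\Delta_i$ lies in $[0.8\ell,1.2\ell]$. Hence $\nu\le n_1$, $z_\nu\ge\ell/4$, and
$$\sum_{i<\nu}\frac1{z_i}\le\frac{C\log\Lambda}\Lambda,\qquad\sum_{i<\nu}\frac{m_i+Z_i}{z_i}\le C\sum_{i<\nu}\frac{\zeta_i^{3/5}}{z_i}\le C\Lambda^{0.26}.\tag{4.10}$$
By (4.5), $W_\nu=o(1)$ uniformly on $\mathcal A$. In view of Lemma 4.4, it suffices to prove
$$\tilde{\mathbb E}[\mathfrak n(z_\nu-\ell);\mathcal A]=(1+o(1))/\ell.\tag{4.11}$$

*2. A Gaussian approximation.* Write $\int_0^t\sigma q\,d\tilde w=\mathsf B(\int_0^ta)$, where $\mathsf B$ is a standard Brownian motion. Outside an event of probability $O(\Lambda^{-4})$,
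$$|\mathsf B(t)-\mathsf B(r)|\le\Lambda^{0.01}\big(1+|t-r|^{1/2}\big)\qquad\text{for all }t,r\le C\Lambda^{2.1}.\tag{4.12}$$
Assume $\mathcal A$ and (4.12). Then (4.4) gives $|z_i-(z_0-i\ell)|\le\Lambda^{1.11}$ for $i\le\nu$.

Put $z_i^\circ=\max\{z_0-i\ell,\ell\}$. At most $C\Lambda^{0.11}$ indices $i<\nu$ have $z_i^\circ=\ell$. Therefore
$$\sum_{i<\nu}|\log(z_i/z_i^\circ)|\le\Lambda^{1.11}\sum_{i<\nu}\big(1/z_i+1/z_i^\circ\big)\le C\Lambda^{0.22}.$$
By (3.7), $A$ and $V$ are Lipschitz functions of $\log z$. Define the deterministic sums $A_n=\sum_{i<n}A(z_i^\circ)$ and $V_n=\sum_{i<n}V(z_i^\circ)$, and the Gaussian variables
$$\hat z_n=z_0-A_n-\mathsf B(V_n).$$
By (4.4), (4.10), and (4.12), $|z_n-\hat z_n|\le C\Lambda^{0.26}$ for $n\le\nu$. This is much smaller than the width $\sqrt\Lambda$ of $\mathfrak n$.

The decrements of $\hat z_n$ are $(1+o(1))\ell$ for all $n\le n_1$. Hence $|\hat z_n-\ell|\ge\ell/10$ unless $n=\nu$, and
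$$\mathfrak n(z_\nu-\ell)=(1+o(1))\sum_{n\le n_1}\mathfrak n(\hat z_n-\ell)+O(\Lambda^{-2}).$$

*3. Summation.* The last sum is always $O(\Lambda^{1.1})$, so the excluded events change its mean by $o(1/\Lambda)$. Its mean is
$$\sum_{n\le n_1}\mathfrak n_{V_n+a_0\Lambda}(z_0-\ell-A_n).$$
The terms with $|n-z_0/\ell|>\Lambda^{0.2}$ are $O(e^{-c\Lambda^{0.3}})$. In the remaining terms, the variances agree up to a factor $1+o(1)$ and are of order $\Lambda^{2.1}\gg\ell^2$. Also $A_{n+1}-A_n=(1+o(1))\ell$. So $\ell$ times the sum is asymptotic to a Riemann sum for a normal density, and (4.11) follows. $\square$

### 4.4. The accumulated correction

*Proof* (Theorem 4.1): Put
$$Q=K_1\mathcal T^{-1/2}+K_2\,m\,\omega,\qquad h^\pm=k_\epsilon\,\mathcal E\,\mathcal T^{-\kappa}e^{\pm Q}.$$
Consider a regular step from an admissible state with $z>\Lambda^{2.1}$, and let $X=R-\kappa\log(\bar{\mathcal T}/\mathcal T)$. Since $\bar z\ge0.8z$, we have $\bar\omega\le1.3\,\omega$. So (3.9) gives $\bar m\bar\omega\le0.65\,m\omega+CZ\omega$. Together with (4.6), this yields, for small $\delta$,
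$$\tilde{\mathbb E}\big[|X|+\bar Q-Q;\mathrm{reg}\big]\le\omega\big(C(1+m)-0.3K_2m+CK_2-cK_1\big)\le-2\omega(1+m).$$
For the last inequality we choose first $K_2$ and then $K_1$ large, independently of $\delta$.

By (4.5), the variables $Y^\pm=X\pm(\bar Q-Q)$ satisfy $|Y^\pm|\le C(m+\tilde Z^2)/z$. Hence the remainder in $e^{Y}=1+Y+O(Y^2e^{|Y|})$ has mean $O((1+m)^2/z^2)$. This is $o(\omega(1+m))$, because $m\le Cz^{3/5}$ and $z>\Lambda^{2.1}$.

The probability of an irregular step is $o(\omega)$ under $\tilde{\mathbb P}$, and $o(\omega h^+)$ under $\mathbb P$. By (4.2),
$$\mathbb E[\bar h^+;\mathrm{reg}]+e^{-c\zeta^{7/6}}\le h^+,\qquad\mathbb E[\bar h^-;\mathrm{reg}]\ge h^-.$$

Iterate these inequalities and (4.1) until $z\le\Lambda^{2.1}$ or the state is deep. In the first case $z\ge\Lambda^{2.1}/2$, $\mathcal T\sim\Lambda$, and $Q=o(1)$. Lemma 4.5 then gives $H^+\le(1+o(1))h^+$ and $H^-\ge(1-o(1))h^-$.

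In the second case $H^+=0$, and $h^-$ is smaller than its initial value by a factor that is exponentially small in $1/\epsilon$. So both inequalities carry over to the initial state, where $Q=K_1\mathcal T^{-1/2}+o(1)$. $\square$

## 5. The exit problem

In this section constants may depend on $\delta$. The generator of (2.1) is
$$\mathcal L=f\cdot\nabla_x+\epsilon g\,\partial_y+\tfrac12\epsilon^2a\,\partial_y^2.$$
A quantity is *negligible* if it is $O(e^{-r/\epsilon})$ for every $r$.

### 5.1. Excursions

Choose a thin closed annulus $\mathcal C$ about $L(y_c)$ and a number $\eta_1>0$ with the following properties. For $|y-y_c|\le\eta_1$, the set $\mathcal C\times\{y\}$ lies in $\mathcal O$, the cycle $L(y)$ lies in the interior of $\mathcal C$, and $f(\cdot,y)$ points strictly inward on $\partial\mathcal C$. The $x$-equation has no noise, so $x_t$ cannot leave $\mathcal C$ while $|y_t-y_c|\le\eta_1$.

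An *excursion* starts in $\mathcal C\times\{y_c\}$. It lasts until $y$ has reached $y_c+\sqrt\epsilon$ and returned to $y_c$, or until $\tau$ if that comes first. Let $S$ be its duration, and put
$$J=\int_0^1e^{p'(y_c)r^2/2}\,dr.$$

**Lemma 5.1.** *Uniformly in the starting point of the excursion, $\mathbb ES^2=O(\epsilon^{-2})$ and*
$$\mathbb ES\sim S_\epsilon:=\frac{2J}\epsilon\sqrt{\frac\pi{\langle a\rangle(y_c)\,|G'(y_c)|}}.$$
*From any point of $\mathcal O$, the mean time to hit $\{y=y_c\}$ or leave $\mathcal O$ is $O(\Lambda/\epsilon)$.*

*Proof:* We first construct a smooth function $\chi_1$ near $\overline{\mathcal O}$ such that $G_1=g+f\cdot\nabla_x\chi_1$ equals $G$ for $y$ near $y_c$ and satisfies $(y-y_c)G_1\le-c(y-y_c)^2$.

Near $y_c$ we use (2.4). Elsewhere we use $\int_0^T(1-t/T)\,g\,dt$, taken along the fast flow. For this choice, $G_1$ is the time average of $g$ over $[0,T]$. Each fiber of $\mathcal K$ carries a unique invariant probability measure, and on $\Gamma$ it is the point mass at the saddle. By (SS) and compactness, for large $T$ the average has the strict sign of $y_c-y$ on the part of $\mathcal K$ away from $y_c$. The same holds on the corresponding part of $\overline{\mathcal O}$ if $\eta$ is small. We glue the two functions with a cutoff in $y$.

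For $\hat y=y-y_c+\epsilon\chi_1$, Itô's formula gives
$$d\hat y=(\epsilon G_1+O(\epsilon^2))\,dt+\epsilon\sigma q\,(1+O(\epsilon))\,dw,\qquad\mathcal L\hat y^2\le-c\epsilon\hat y^2+C\epsilon^2.\tag{5.1}$$
By (2.4) with $F=a$, time averages of $a$ may be replaced by those of $\langle a\rangle$ near $y_c$. By the martingale central limit theorem, $\epsilon^{-1/2}(y_{t/\epsilon}-y_c)$ converges in law to the Ornstein–Uhlenbeck process
$$dX=G'(y_c)X\,dt+\langle a\rangle(y_c)^{1/2}dw.$$
The convergence is uniform over starting points in $\mathcal D=\mathcal O\cap\{|y-y_c|\le r\sqrt\epsilon\}$, for each fixed $r$.

Thus $\epsilon S$ converges in law to the time $X$ needs to go from $0$ to $1$ and back. The mean of this time is the scale distance $J$ times the total mass of the speed measure. That product is $\epsilon S_\epsilon$.

For large $r$, (5.1) shows that $\Psi=1+\hat y^2/\epsilon$ satisfies $\mathcal L\Psi\le-c\epsilon\Psi$ on $\mathcal O\setminus\mathcal D$. So the time $t_{\mathcal D}$ needed to enter $\mathcal D$ or leave $\mathcal O$ satisfies $\mathbb Ee^{c\epsilon t_{\mathcal D}}\le\Psi$. From $\mathcal D$, an attempt of duration $1/\epsilon$ completes the excursion with probability at least $c$, and $\Psi$ has bounded mean at the end of the attempt. Repeating such attempts proves the second moment bound, and hence the convergence of the means. Since $\log\Psi=O(\Lambda)$, it also proves the last assertion. $\square$

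On a unit time interval, $y$ oscillates by more than $\epsilon^{4/9}$ with probability at most $e^{-c\epsilon^{-10/9}}$. By Lemma 5.1, the probability that this occurs during an excursion, or before $y_c$ is first hit, is negligible. We stop the process if it occurs.

Before that time, $x$ solves an ordinary differential equation with a slowly varying parameter. Compare it with the fast subsystem on time windows of fixed length. Exponential stability shows that, from a start near $L(y)$, the distance from $x_t$ to $L(y_t)$ falls to $O(\epsilon^{4/9})$ in time $O(\Lambda)$. It remains of that order while $y_-\le y_t\le-\delta/2$. Crossing a fixed interval of $y$ takes time at least $c\epsilon^{-4/9}$. So, up to a negligible event:

* An excursion that returns to $y_c$ ends in $\mathcal C\times\{y_c\}$.
* An excursion can leave $\mathcal O$ only through $y=y_-$ or after an *entry*. By an entry we mean the first visit to $\Sigma$ after $y$ reaches $-\delta$.
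* The state at an entry has $|y+\delta|\le\epsilon^{1/3}$ and $m=O(\epsilon^{-5/9})$, so Theorem 4.1 applies to it.

### 5.2. The probability that an excursion ends the burst

**Theorem 5.2.** *The limit (2.6) exists and is finite. Uniformly in the starting point, the probability that an excursion ends in an exit, and the probability that it ends in a proper exit, are both asymptotic to*
$$P_\epsilon=\frac Jv\,e^{I-\Phi}\,\epsilon^{-1/2}\Lambda^{\kappa-1}e^{-U(0)/\epsilon}.$$

We need one auxiliary lemma. For $\theta\in\mathbb R$, let
$$e_\theta(y)=\exp\big(U(y)/\epsilon+b(y)+\theta(y-y_c)\big),\qquad j_0=(e^{p\chi}-1)/p.$$
The function $j_0$ is smooth, also at $y=y_c$.

**Lemma 5.3.** *There is a smooth function $j_1$, independent of $\epsilon$, such that*
$$h_\theta=\int_{y_c}^ye_\theta+\epsilon\,e_\theta\,j_0+\epsilon^2e_\theta\,e^{p\chi}j_1$$
*satisfies $\mathcal Lh_\theta=\epsilon^2e_\theta\,e^{p\chi}\big(\theta\langle a\rangle/2+O(\epsilon)\big)$ on compact subsets of the basins of the cycles.*

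*Proof:* Put $\hat g=g+pa/2=-f\cdot\nabla_x\chi$ and $b_\theta=b'+\theta$. Differentiation gives
$$\mathcal Lh_\theta=\epsilon e_\theta\big(\hat g+f\cdot\nabla_xj_0+p\hat gj_0\big)+\epsilon^2e_\theta\big(\mathcal R+e^{p\chi}f\cdot\nabla_xj_1\big)+O(\epsilon^3e_\theta),$$
where
$$\mathcal R=\tfrac12ab_\theta+(g+pa)(b_\theta j_0+\partial_yj_0)+\tfrac12ap'j_0.$$
The first bracket vanishes. For $y\ne y_c$,
$$e^{-p\chi}\mathcal R=\frac{(g+pa)(\partial_y\varphi+\theta)}p-\frac{p'}{p^2}\,\hat g+\Big(\frac{p'}{p^2}-\frac{b_\theta}p\Big)e^{-p\chi}\hat g.$$
The last two terms are derivatives along the fast flow, so they have zero mean. By (2.5) and $\langle g+pa\rangle=p\langle a\rangle/2$, we get $\langle e^{-p\chi}\mathcal R\rangle=\theta\langle a\rangle/2$. By continuity this also holds at $y_c$. Now let $j_1$ solve (2.4) with $F=e^{-p\chi}\mathcal R$. $\square$

*Proof* (Theorem 5.2): For small $\epsilon$, the stopped process $h_\theta(x_t,y_t)$ is a submartingale if $\theta>0$ and a supermartingale if $\theta<0$. It is bounded by $e^{C/\epsilon}$, so negligible events do not affect optional stopping.

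We have $h_\theta=O(\epsilon)$ at $y_c$, and $h_\theta\sim J\sqrt\epsilon$ at $y_c+\sqrt\epsilon$. Away from $y_c$, Laplace's method gives
$$h_\theta\sim\frac\epsilon p\,e^{U/\epsilon+\varphi+\theta(y-y_c)}.\tag{5.2}$$

On the first leg of the excursion we use $h_1$. Since $p(y_-)<0$, optional stopping bounds the probability of reaching $y_-$ by $C\epsilon^{-1/2}e^{-U(y_-)/\epsilon}$. By (BH), this is exponentially smaller than $e^{-U(0)/\epsilon}$.

On the second leg we stop at $y_c$ or at an entry. Apply optional stopping with both signs of $\theta$, let $\epsilon\to0$, and then let $\theta\to0$. This gives
$$\mathbb E[\mathcal E(y);\text{entry}]\sim J\epsilon^{-1/2}e^{-U(0)/\epsilon}\,p(-\delta)\,e^{-\varphi(x_*(-\delta),-\delta)}.\tag{5.3}$$

Let $H$ be the probability of leaving $\mathcal O$ before hitting $y_c$. From the position at time $\tau_\delta$, a new entry precedes the hitting of $y_c$ with probability at most $e^{-c/\epsilon}$. This follows from (5.2) and the supermartingale $h_{-1}$. Therefore, at entry states,
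$$H\le H^+ + e^{-c/\epsilon}\sup_{\text{entry}}H+\text{negligible}.$$
The upper bound in Theorem 4.1 varies over entry states by a factor $e^{o(1/\epsilon)}$. Taking the supremum and substituting it back, we find that this upper bound holds for $H$ as well.

Now combine Theorem 4.1 with (5.3). Divide either probability in the statement by $J\epsilon^{-1/2}e^{-U(0)/\epsilon}k_\epsilon$. The upper and lower limits of the quotient, as $\epsilon\to0$, lie within a factor $\exp(C\mathcal T(-\delta)^{-1/2})$ of
$$p(-\delta)\,\mathcal T(-\delta)^{-\kappa}\,e^{-\varphi(x_*(-\delta),-\delta)}.\tag{5.4}$$
Here $C$ is the constant of Theorem 4.1, which does not depend on $\delta$.

The two limits are positive, finite, and independent of $\delta$. Letting $\delta\to0$ shows that they coincide and that (5.4) converges to their common value. This value is $p_0e^{-\Phi}$, and the theorem follows. $\square$

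### 5.3. The number of spikes

*Proof* (Theorem 2.2): First let the process start in $\mathcal C\times\{y_c\}$. Let $\mathcal N$ be the index of the first excursion that does not end in this set, and let $S_i$ be the durations of the excursions.

By Theorem 5.2, the conditional probability of $\mathcal N=i$, given the past and $\mathcal N\ge i$, is $(1+o(1))P_\epsilon$ uniformly. Hence $P_\epsilon\mathcal N$ converges in law to a standard exponential variable, and $P_\epsilon\mathbb E\mathcal N\to1$. The last excursion ends in a proper exit with probability $1-o(1)$. The probability that it ends without an exit is negligible, and by (2.8) so is the mean of the remaining time.

By Lemma 5.1, the martingale sum $\sum_{i\le\mathcal N}(S_i-\mathbb E[S_i\mid\text{past}])$ has second moment at most $C\epsilon^{-2}\mathbb E\mathcal N$. Consequently
$$\mathbb E|\tau-S_\epsilon\mathcal N|=o(S_\epsilon/P_\epsilon).\tag{5.5}$$
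Thus $\mathbb E\tau\sim S_\epsilon/P_\epsilon$, and $\tau/\mathbb E\tau$ is asymptotically standard exponential.

Now take the initial condition of the theorem. The time to reach $y_c$ or leave $\mathcal O$ has mean $O(\Lambda/\epsilon)$. Until then, the drift in (5.1) points toward $y_c$ up to $O(\epsilon^2)$, and the martingale part has variance $O(\epsilon\Lambda)$. So with probability $1-o(1)$ the trajectory follows the cycles into $\mathcal C\times\{y_c\}$. It arrives at $y_c$ outside $\mathcal C$ only with negligible probability. The conclusions above therefore persist, and (iii) is proved.

Finally, choose a smooth angle $\vartheta:\overline{\mathcal O}\to\mathbb R/\mathbb Z$ that counts turns and equals the asymptotic phase for $y$ near $y_c$. Then $N=\int_0^\tau d\vartheta+O(1)$ and $f\cdot\nabla_x\vartheta=1/\mathcal T(y_c)+O(|y-y_c|)$. By (5.1),
$$\mathbb E\int_0^\tau(y_t-y_c)^2\,dt\le C/\epsilon+C\epsilon\,\mathbb E\tau.$$
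Itô's formula and the Cauchy–Schwarz inequality now give $\mathbb E|N-\tau/\mathcal T(y_c)|=o(\mathbb E\tau)$.

Hence $\mathbb EN\sim S_\epsilon/(P_\epsilon\mathcal T(y_c))$, which is (2.7). Also, $N/\mathbb EN$ converges in law to a standard exponential variable. The limit law is continuous and $\mathbb EN\to\infty$, so (ii) follows. $\square$

## Appendix

*Proof* (Lemma 3.2): The passage from $\Sigma$ to $\Sigma'$ takes bounded time and ends transversally. Along it, the trajectory differs from $L(y)$ by $O(\rho)$. So do the arrival times and the integrals of $F$.

Restart both clocks on $\Sigma'$, and write $\lambda=\lambda(y)$ and $\mu=\mu(y)$. Let $(\hat u,\hat s)$ be the periodic solution, and let $\hat t$ be its arrival time at $\Sigma$. By (3.3), $\hat u=\xi e^{\lambda t}(1+O(d))$ and $\hat s\asymp e^{-\mu t}$. The differences $\tilde u=u-\hat u$ and $\tilde s=s-\hat s$ satisfy
$$d\tilde u=(\lambda\tilde u+E_1)\,dt+d\Xi^1,\qquad d\tilde s=(-\mu\tilde s+E_2)\,dt+d\Xi^2,$$
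with $\tilde u_0=O(\rho)$ and $\tilde s_0=0$.

Consider times $t\le t_1\wedge(\hat t+c)$, and suppose that up to time $t$
$$|\tilde u|\le K\rho e^{\lambda t},\qquad|\tilde s|\le\rho\mathcal T^2.\tag{A.1}$$
Here $K$ is a large constant, and $\rho/d$ is small compared with $1/K$. On the segment between the two solutions we then have
$$|u|\le\min\{2,Cde^{\lambda t}\},\qquad|s|\le Ce^{-\mu t}+d\mathcal T^2,\qquad|us|\le Cd\mathcal T^2.$$
The nonlinear terms in (3.1) are $u^2sb_1$ and $us^2b_2$. With $u$ and $s$ ranging over that segment,
$$|E_1|\le C\sup\big(\rho(1+t)|u|+|us||\tilde u|+u^2|\tilde s|\big)\le CK\rho\,d\,\mathcal T^2e^{\lambda t},$$
$$|E_2|\le C\sup\big(\rho(1+t)|s|+s^2|\tilde u|+|us||\tilde s|\big)\le CK\rho\big((1+t)e^{-\mu t}+d\,\mathcal T^4\big).$$
Variation of constants gives
$$e^{-\lambda t}\tilde u_t=\tilde u_0+\int_0^te^{-\lambda r}d\Xi^1_r+O(K\rho\,d\,\mathcal T^3),\tag{A.2}$$
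$$\tilde s_t=\int_0^te^{-\mu(t-r)}d\Xi^2_r+O\big(K\rho\,((1+t)^2e^{-\mu t}+d\,\mathcal T^4)\big).\tag{A.3}$$
After integration by parts, the two integrals are $O(\rho)$ and $O(\rho\mathcal T)$ respectively. For large $K$ and small $d$, this improves (A.1) by a factor of two. Hence (A.1) holds throughout.

It follows that $u=\hat u\,(1+O(\rho/d))$, so $\theta:=\hat t-t_1=O(\rho/d)$. This proves (3.4) and the assertions preceding it. Formula (3.6) follows from (A.3) and $\hat s(t_1)-\hat s(\hat t)=O(d^{1+\alpha}\rho/d)$.

It remains to prove (3.5). On $[0,\hat t/2]$, the two solutions differ by $O(\rho d^{-1/2})$, by (A.1).

On $[\hat t/2,t_1]$, the right side of (A.2) is constant up to $O(\rho d^{1/3})$. Also $\hat u(t+\theta)=e^{\lambda\theta}\hat u(t)+O(\rho)$. Therefore
$$u_t-\hat u(t+\theta)=c_*\,\hat u(t)+O(\rho d^{-2/3}),$$
with $c_*$ independent of $t$. The left side vanishes at $t_1$, so $c_*=O(\rho d^{-2/3})$. On the same interval,
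$$|s_t-\hat s(t+\theta)|\le\rho\mathcal T^2+Cd^{1/2}|\theta|.$$
Thus, on the second half of the passage, the trajectory is within $O(\rho d^{-2/3})$ of the shifted periodic solution.

The unmatched piece of the periodic solution runs from $\hat t/2$ to $\hat t/2+\theta$. It lies within $O(d^{1/2})$ of $(x_s,0)$, so the integral of $F$ over it is $F_0\theta+O(\|F\|_{C^1}\rho d^{-1/2})$. Adding the three contributions and using $\mathcal Td^{-2/3}=O(d^{\alpha-1})$, we obtain (3.5). $\square$
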